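\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\def \ep{\hbox{ }\hfill$\Box$}

\begin{document}
\title{Exceptionally Regular Tensors and Brouwer's Fixed Point Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Wang, Huang and Bai proved that every tensor complementarity problem with an exceptionally regular tensor has a nonempty compact solution set. In this paper, we give a short proof of their theorem. We write down one continuous self-map of a simplex whose fixed points correspond, under a change of variable, exactly to the solutions. Nonemptiness and compactness then follow together, and the only result quoted is Brouwer's fixed point theorem. The proof uses no exceptional family, topological degree, sequence or separate boundedness argument. We also recover the corresponding results for $R$-tensors and $P_0+R_0$-tensors, and show that the theorem in turn implies Brouwer's. \vspace{3mm}

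\noindent {\bf Key words:}\hspace{2mm} Tensor complementarity problem, exceptionally regular tensor, $R$-tensor, fixed point \vspace{3mm}

\noindent {\bf Mathematics Subject Classifications (2020):}\hspace{2mm} 90C33, 15A69, 47H10.
\end{abstract}

\section{Introduction}

\hspace{4mm} For integers $m\geq 2$ and $n\geq 1$, let $\mathbb{T}_{m,n}$ be the space of real tensors ${\cal A}=(a_{i_1i_2\cdots i_m})$ of order $m$ and dimension $n$. Such a tensor defines a map $x\mapsto{\cal A}x^{m-1}$ of $\mathbb{R}^n$, homogeneous of degree $m-1$, with components
$$
({\cal A}x^{m-1})_i:=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.
$$
Given also $q\in\mathbb{R}^n$, the tensor complementarity problem TCP$(q,{\cal A})$ asks for a vector $x$ with
$$
x\geq 0,\quad {\cal A}x^{m-1}+q\geq 0,\quad x^T({\cal A}x^{m-1}+q)=0.
$$

Wang, Huang and Bai \cite{whb} introduced the {\it exceptionally regular tensors}, or $ER$-tensors, which include the positive definite, strictly copositive and strictly semi-positive tensors. Their main result \cite[Theorem 4.2]{whb} is that, for an $ER$-tensor ${\cal A}$ and any $q$, the solutions of TCP$(q,{\cal A})$ form a nonempty compact set.

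We know of two routes to this result. The first is that of \cite{whb}, which follows Zhao and Isac \cite{zi} and rests on the {\it exceptional families of elements} of Isac, Bulavski and Kalashnikov \cite{ibk}. Ling, Ling and He \cite{llh} take the same route for generalized polynomial problems. The second is to verify the degree criterion of Gowda, Luo, Qi and Xiu \cite{glqx}, which was extended in \cite{g,pn}. Both routes control the problem at infinity by normalizing an unbounded sequence and passing to a limit.

In this paper, we make the points at infinity part of the domain. The substitution $x=u/(1-u_1-\cdots-u_n)$ turns the orthant into a simplex with one face removed. We define a continuous self-map of the whole simplex whose fixed points off that face are the solutions. A fixed point on that face is precisely what the definition of an $ER$-tensor forbids, and the theorem follows.

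The individual devices are classical. For the equation $x=\max\{0,x-f(x)\}$ as a form of the complementarity problem, see Eaves \cite{e}. Radial retraction is the standard way to prove Schaefer's theorem \cite{s} and the Leray--Schauder alternative, which Isac \cite{i} applied to complementarity problems. The closest argument is that of Song and Qi \cite[Section 3]{sq}, modelled on Berman and Plemmons \cite{bp}. They prove solvability for $R$-tensors by multiplying $q$ by an extra variable and solving a variational inequality on a simplex. That argument concerns existence only, and an $ER$-tensor need not be an $R$-tensor \cite[Example 3.2]{whb}. Our contribution is to combine homogenization with radial retraction, so that a single map matches the $ER$ condition and captures the entire solution set.

Section 2 collects the background. Section 3 restates the $ER$ condition in terms of one vector equation. Section 4 contains the proof, a comparison with the earlier routes, and some consequences. Section 5 concludes.

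We write $[n]:=\{1,\ldots,n\}$, $e:=(1,\ldots,1)^T$ and $\|x\|:=|x_1|+\cdots+|x_n|$. The nonnegative orthant is $\mathbb{R}^n_+$, and $[x]_+$ is the vector with components $\max\{x_i,0\}$.

\section{Preliminaries}

\hspace{4mm} In this section, we recall three classes of tensors and state Brouwer's theorem. The three classes appear only in the consequences of the main proof.

\begin{Definition}\label{def-r} \cite{sq} A tensor ${\cal A}\in\mathbb{T}_{m,n}$ is
\begin{itemize}
\item[(i)] {\bf semi-positive} if every $x\in\mathbb{R}^n_+\setminus\{0\}$ has an index $i$ with $x_i>0$ and $({\cal A}x^{m-1})_i\geq 0$;
\item[(ii)] {\bf an $R_0$-tensor} if TCP$(0,{\cal A})$ has only the zero solution;
\item[(iii)] {\bf an $R$-tensor} if TCP$(te,{\cal A})$ has only the zero solution for every $t\geq 0$.
\end{itemize}
\end{Definition}

\begin{Theorem}\label{brouwer} {\rm (Brouwer \cite{b})} Every continuous map of a closed finite-dimensional simplex into itself has a fixed point.
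\end{Theorem}

\section{Exceptionally regular tensor}

\hspace{4mm} In this section, we recall the definition from \cite{whb} and rewrite it using $[\,\cdot\,]_+$.

\begin{Definition}\label{def-er} \cite{whb} A tensor ${\cal A}\in\mathbb{T}_{m,n}$ is an $ER$-tensor if no $u\in\mathbb{R}^n_+\setminus\{0\}$ and $t\geq 0$ satisfy
\begin{equation}\label{er}
\left\{\begin{array}{ll}
w_i+tu_i=0,\quad & \mbox{\rm if}\; u_i>0,\\
w_i\geq 0,\quad & \mbox{\rm if}\; u_i=0,
\end{array}\right.
\end{equation}
with $w={\cal A}u^{m-1}$.
\end{Definition}

\begin{Proposition}\label{plus}
For any $u\in\mathbb{R}^n_+$, $w\in\mathbb{R}^n$ and $t\geq 0$, the system (\ref{er}) is equivalent to $[u-w]_+=(1+t)u$. In particular, $[u-w]_+=u$ if and only if $w\geq 0$ and $u^Tw=0$.
\end{Proposition}
{\bf Proof.} The equation $\max\{u_i-w_i,0\}=(1+t)u_i$ says that $w_i=-tu_i$ when $u_i>0$, and that $w_i\geq 0$ when $u_i=0$. The last assertion is the case $t=0$.\ep

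\section{The solution set of TCP($q,\mathcal{A}$)}

\hspace{4mm} In this section, we first prove the theorem of Wang, Huang and Bai.

\begin{Theorem}\label{main}
For every $ER$-tensor ${\cal A}\in\mathbb{T}_{m,n}$ and every $q\in\mathbb{R}^n$, the problem TCP$(q,{\cal A})$ has a nonempty compact solution set.
\end{Theorem}
{\bf Proof.} On the simplex $D:=\{u\in\mathbb{R}^n_+:\|u\|\leq 1\}$, define
\begin{gather*}
F(u):={\cal A}u^{m-1}+(1-\|u\|)^{m-1}q,\\
P(u):=[u-F(u)]_+,\qquad T(u):=\frac{P(u)}{\max\{1,\|P(u)\|\}}.
\end{gather*}
The map $T:D\to D$ is continuous. So its set $K$ of fixed points is compact, and it is nonempty by Theorem \ref{brouwer}. We determine which $u\in D$ lie in $K$.
\begin{itemize}
\item Let $\|u\|=1$, so that $F(u)={\cal A}u^{m-1}$. If $T(u)=u$, then $[u-{\cal A}u^{m-1}]_+=(1+t)u$ for some $t\geq 0$. By Proposition \ref{plus}, this is impossible for an $ER$-tensor. Hence $u\notin K$.
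\item Let $\|u\|<1$. We have $T(u)=P(u)$ if $\|P(u)\|\leq 1$, and $\|T(u)\|=1$ otherwise. So $u\in K$ if and only if $P(u)=u$, which by Proposition \ref{plus} means that $F(u)\geq 0$ and $u^TF(u)=0$. For $x:=u/(1-\|u\|)$, homogeneity gives
$$
F(u)=(1-\|u\|)^{m-1}({\cal A}x^{m-1}+q).
$$
Hence $u\in K$ if and only if $x$ solves TCP$(q,{\cal A})$.
\end{itemize}
Every $x\in\mathbb{R}^n_+$ arises in the second case, from $u=x/(1+\|x\|)$. The solution set is therefore the image of the nonempty compact set $K$ under the map $u\mapsto u/(1-\|u\|)$, which is continuous on $K$.\ep

\vspace{3mm}
Nothing below is needed for Theorem \ref{main}. For comparison, we list the steps of the two earlier routes.
\begin{itemize}
\item The proof in \cite{whb} quotes the theorem that an unsolvable problem has an exceptional family $\{x^k\}$ with multipliers $\mu_k$. It takes limits of $x^k/\|x^k\|$ and $\mu_k/\|x^k\|^{m-2}$, and checks (\ref{er}) in the limit on and off the support. Compactness requires a second argument, through the $R_0$ property and a proposition whose proof is left to another paper. Exceptional families can be obtained without degree theory \cite{in}, but this changes only the first of these steps.
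\item The degree route shows that $\min\{x,{\cal A}x^{m-1}\}$ has local degree one at the origin, for instance by the homotopy $\min\{x,(1-\tau){\cal A}x^{m-1}+\tau x\}$. It then applies \cite[Theorem 3.1]{g}. The proof of that theorem needs a second homotopy, together with a normalized sequence to bound the zeros of this homotopy and the solution set.
\end{itemize}
In the proof above, the limiting arguments are replaced by evaluating $F$ at $\|u\|=1$, and compactness comes from the closedness of a fixed point set.

\begin{Remark}
The same proof covers polynomial complementarity problems with an $ER$ leading tensor (cf.\ \cite{lhl,llh}). If $q$ is replaced by $\sum_{j=0}^{m-2}f_j(x)$, where $f_j$ is a homogeneous polynomial map of degree $j$, take
$$
F(u):={\cal A}u^{m-1}+\sum_{j=0}^{m-2}(1-\|u\|)^{m-1-j}f_j(u).
$$
\end{Remark}

Next, we recover the two companion results of \cite[Section 4]{whb}. The first applies to $P_0+R_0$-tensors, since $P_0$-tensors are semi-positive \cite{sq}. Its reduction to Theorem \ref{main} is the one in \cite[Theorem 3.3]{whb}.

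\begin{Corollary}
The conclusion of Theorem \ref{main} holds for every semi-positive $R_0$-tensor ${\cal A}$.
\end{Corollary}
{\bf Proof.} Let $u\in\mathbb{R}^n_+\setminus\{0\}$ and $w={\cal A}u^{m-1}$. The $R_0$ property excludes (\ref{er}) for $t=0$, and semi-positivity excludes it for $t>0$. Thus Theorem \ref{main} applies.\ep

\vspace{3mm}
For the second, we return to $D$ by subtracting a multiple of $e$ instead of rescaling.

\begin{Theorem}
The conclusion of Theorem \ref{main} holds for every $R$-tensor ${\cal A}$.
\end{Theorem}
{\bf Proof.} Keep $D$, $F$ and $P$, write $y:=u-F(u)$, and redefine
$$
T(u):=[y-te]_+,\qquad t:=\max\Big\{0,\;\max_{\emptyset\neq I\subseteq[n]}\frac{\sum_{i\in I}y_i-1}{|I|}\Big\}.
$$
Then $T$ is continuous, and $\|T(u)\|=\max_{I\subseteq[n]}\sum_{i\in I}(y_i-t)$. If $\|P(u)\|\leq 1$, then $t=0$ and $T(u)=P(u)$. Otherwise $t>0$ and $\|T(u)\|=1$. Thus $T$ maps $D$ into $D$, and only the case $\|u\|=1$ of the proof of Theorem \ref{main} changes. In that case $T(u)=u$ reads $[u-({\cal A}u^{m-1}+te)]_+=u$. By Proposition \ref{plus}, $u$ would be a nonzero solution of TCP$(te,{\cal A})$, which Definition \ref{def-r}(iii) excludes.\ep

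\vspace{3mm}
Finally, we show that the one quoted result is no stronger than necessary: any proof of Theorem \ref{main} yields Brouwer's theorem by polynomial approximation.

\begin{Proposition}
The existence assertion of Theorem \ref{main}, for all $m\geq 3$ and $n\geq 2$, implies Theorem \ref{brouwer}.
\end{Proposition}
{\bf Proof.} It is enough to treat a continuous self-map $g$ of $\Delta:=\{u\in\mathbb{R}^n_+:e^Tu=1\}$ with $n\geq 2$. For $k\geq 2$, consider its Bernstein polynomial
$$
p(x):=\sum_{\alpha_1+\cdots+\alpha_n=k}\frac{k!}{\alpha_1!\cdots\alpha_n!}\,x_1^{\alpha_1}\cdots x_n^{\alpha_n}\,g(\alpha/k),
$$
where the $\alpha_i$ are nonnegative integers. It is homogeneous of degree $k$ and maps $\Delta$ into $\Delta$. By Bernstein's theorem \cite{l}, it tends to $g$ uniformly on $\Delta$ as $k\to\infty$. Since $\Delta$ is compact, it suffices to find a fixed point of each $p$.

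Put $\sigma:=e^Tx$ and choose ${\cal A}\in\mathbb{T}_{k+1,n}$ with
$$
{\cal A}x^k=\sigma^{k-1}x-p(x)+2\sigma^ke.
$$
Each component is at least $\sigma^k>0$ on $\mathbb{R}^n_+\setminus\{0\}$, so ${\cal A}$ is an $ER$-tensor. Let $x$ solve TCP$(-e,{\cal A})$. Then $x\neq 0$. With $u:=x/\sigma\in\Delta$ and $c:=2-\sigma^{-k}$, we have
$$
w:=\sigma^{-k}({\cal A}x^k-e)=u-p(u)+ce\geq 0,\qquad u^Tw=0.
$$
Summing the components of $w$ gives $c\geq 0$. So $p_i(u)=u_i+c\geq u_i$ if $u_i>0$, while $p_i(u)\geq 0=u_i$ otherwise. Both $p(u)$ and $u$ lie in $\Delta$, and hence $p(u)=u$.\ep

\section{Conclusions}

\hspace{4mm} We proved the theorem of Wang, Huang and Bai by exhibiting the solution set of TCP$(q,{\cal A})$ as a continuous image of the fixed point set of one explicit self-map of a simplex. The $ER$ condition is used once, to exclude fixed points from the face at infinity. The $R$ condition plays the same role for a different retraction onto the simplex, which explains why the two classes of tensors lead to the same conclusion.

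\end{document}
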